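\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{A Short Proof that Equal-Toll Splitting\\ of a G/D/1 Server Does Not Raise Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equal-Toll Splitting of a G/D/1 Server}
\institute{}
\maketitle

\begin{abstract}
We consider Naor's toll model with several parallel queues, where customers observe their delays and may balk. Shen's theorem says that if all jobs have the same size and all servers charge the same toll, then dividing a fixed service capacity earns no more than the best single server. We prove this by counting the jobs in one busy period. The argument covers any number of servers, unequal service rates, and arbitrary arrival times, rewards and positive waiting costs.
\end{abstract}

\section{Introduction}
A supplier who owns a fixed amount of service capacity can run it as one fast server or divide it among several slower ones. If both designs receive the same jobs, the fast server never has more work left. Revenue is harder to compare, because customers decide for themselves whether to enter. The fast server may attract a customer who would have refused the slow ones, and his job may then drive away a later customer.

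The model goes back to Naor \cite{naor}. An arriving customer sees the queue and weighs his reward for being served against a toll and the cost of his time in the system. He then either pays and joins, or balks with utility zero. In the extension studied by Shen \cite{shen}, a capacity $\mu$ is split among $m$ servers with positive rates $\mu_1+\cdots+\mu_m=\mu$. Each server has its own queue, and the customer sees all the queues before choosing.

Shen's main theorem \cite[Theorem 1]{shen} states that splitting does not raise revenue when job sizes and tolls are equal. The proof given there, which is the only earlier one we know, has three stages. The first treats two servers and deletes the customers who balk from them. It then carries a waiting-time inequality and a workload inequality through a joint induction with a case analysis. The second stage restores the deleted customers, using the claim that extra arrivals cannot lower the throughput of a single server; this claim is asserted rather than derived. The third stage is an induction on $m$.

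We replace all three stages by one count, made at the first customer who would put the split system ahead. No customers are deleted and no servers are merged in stages. The proof uses no outside result.

The general tools are familiar. Comparisons of one fast server with several slow ones are classical \cite{brumelle,stidham}, as are pathwise comparisons of throughput \cite{adan}. Looking back to the start of the fast server's busy period is the usual way to compare workloads when both systems receive the same jobs; see, for example, Gu\'erin \cite[Lemma 1]{guerin}. We also use a version of the folklore fact that equal jobs do not overtake one another. Our observation is that, at the first failure, the busy-period count works even though the two systems serve different customers.

\section{Equal-toll splitting for G/D/1 queues}
Customers $1,2,\ldots$ arrive at times $0\le t_1\le t_2\le\cdots$, finitely many in any bounded interval. Simultaneous arrivals decide in order of index. Customer $k$ has a job of size $1$, a reward $R_k$, and a cost $c_k>0$ per unit of time in the system. The sequence $(t_k,R_k,c_k)_{k\ge1}$ may have any distribution, but it does not depend on the supplier's strategy. As in \cite{shen}, we call this setting \textbf{general fixed-size arrivals}.

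Every server starts empty, serves its queue in order of arrival, and works whenever it has a job. Its \emph{offer} to customer $k$ is the time at which he would leave if he joined it. Thus server $j$ offers
\begin{equation}\label{eq:offer}
\max\{t_k,F_{j,k}\}+1/\mu_j,
\end{equation}
where $F_{j,k}$ is the time at which it finishes the customers who joined it before $k$ (zero if there are none). Both $t_k$ and $F_{j,k}$ are nondecreasing in $k$, so \emph{a server's offers never decrease}.

An offer $D$ at toll $\theta\ge0$ gives customer $k$ utility $R_k-\theta-c_k(D-t_k)$. He takes an offer of largest utility if that utility is positive, and balks otherwise. Ties between servers are broken arbitrarily. (Remark~\ref{rem:ties} covers other conventions at utility zero.) The \emph{revenue rate} is the lower limit, as $T\to\infty$, of the expected tolls collected in $[0,T]$ divided by $T$.

\begin{definition}[equal-toll]
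A splitting strategy is equal-toll if one toll applies at all of its servers. A customer who joins then takes an earliest offer.
\end{definition}

\begin{definition}[OPTn strategy]
OPTn runs one server of rate $\mu$ at the toll that maximizes the revenue rate. If no toll attains the maximum, its revenue rate means the supremum.
\end{definition}

\begin{theorem}[Shen \cite{shen}]\label{thm}
Under general fixed-size arrivals, the revenue rate of every equal-toll splitting strategy is at most that of OPTn.
\end{theorem}

\begin{lemma}\label{lem}
Fix any outcome of general fixed-size arrivals. Feed it to an equal-toll split system of total rate $\mu$, and to a single server of rate $\mu$ with the same toll. Then, for every $n$, at least as many of the first $n$ customers join the single server as join the split system.
\end{lemma}

\begin{proof}
Suppose not, and let $n$ be the first customer after whom the split system is ahead in this count. Then $n$ balks from the single server, but joins some server $j$ of the split system, with offer $D$ say.

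Let $p$ be the last of the customers $1,\ldots,n$ who finds the single server empty; customer $1$ does, so $p$ exists. Let $q\ge0$ be the number of customers among $p,\ldots,n-1$ who join the single server. From $t_p$ to $t_n$ it works without pause, and only on these $q$ jobs. Its offer to $n$ is therefore $t_p+(q+1)/\mu$.

The split system is ahead after $n$ customers and was not ahead after $p-1$, so at least $q+1$ of the customers $p,\ldots,n$ join it. Each of them leaves by time $D$, since he takes an earliest offer and server $j$ offers him at most $D$. Hence the split system performs at least $q+1$ units of work during $[t_p,D]$. Its total rate is $\mu$, so
\[
t_p+\frac{q+1}{\mu}\le D.
\]
Thus the single server offers $n$, at the same toll, a departure no later than the one he accepts in the split system. So he joins the single server, a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm}]
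Let $\theta$ be the common toll. In both systems of Lemma~\ref{lem}, revenue is $\theta$ times the number of customers who have joined. So the single server with toll $\theta$ collects at least as much as the split system, on every outcome and in every interval $[0,T]$. Its revenue rate is therefore at least as large, and that of OPTn is no smaller.\qed
\end{proof}

\begin{remark}\label{rem:ties}
Since the comparison holds for every outcome and every $T$, the revenue rate could equally be defined by an upper limit or along sample paths. The theorem also holds if customers act arbitrarily when their best utility is zero. The case $\theta=0$ is trivial. For $\theta>0$, give the single server the toll $(1-\varepsilon)\theta$ with $0<\varepsilon<1$. In the proof of Lemma~\ref{lem}, customer $n$ now has nonnegative utility in the split system and so has positive utility at the single server, which gives the same contradiction. Hence OPTn earns at least $1-\varepsilon$ times the split revenue rate. Let $\varepsilon\to0$.
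\end{remark}

\section{Conclusion and Future work}
With equal job sizes and a common toll, the undivided server has collected at least as much as any split system at every moment. The proof needs only that the split system finishes its jobs in order of arrival and cannot work faster than rate $\mu$.

Shen \cite{shen} conjectures that equal job sizes are not needed. Some assumption on sizes must remain, as the following example shows. Let $\mu=2$, let every waiting cost be $1$, and let sizes be known on arrival. In each period of length $6$, a job of size $10$ and reward $8$ arrives at time $0$, and jobs of size $1$ and reward $3$ arrive at times $1$ and $2$. A single server with toll at least $3$ attracts nobody. With a lower toll, the long job joins and occupies it until time $5$, and both short jobs balk. So a single server earns less than $3$ per period. Two servers of rate $1$ with toll $7/4$ lose the long job and attract both short ones, earning $7/2$ per period.

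In this example a job's size is tied to its reward and arrival time. Jacobovic and Stiebel \cite{js} use a related dependence between size and patience to show that admission control can fail to reduce congestion. We do not settle Shen's conjecture for i.i.d.\ sizes that are independent of the arrival times, rewards and costs.

\begin{thebibliography}{7}
\bibitem{adan}
Adan, I., van der Wal, J.: Monotonicity of the throughput of a closed queueing network in the number of jobs. Operations Research \textbf{37}(6), 953--957 (1989)

\bibitem{brumelle}
Brumelle, S.L.: Some inequalities for parallel-server queues. Operations Research \textbf{19}(2), 402--413 (1971)

\bibitem{guerin}
Gu\'erin, R.: When two is worse than one. arXiv:1909.08969 (2019)

\bibitem{js}
Jacobovic, R., Stiebel, D.: When does admission control reduce congestion? A stochastic ordering approach. arXiv:2607.29439 (2026)

\bibitem{naor}
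Naor, P.: The regulation of queue size by levying tolls. Econometrica \textbf{37}(1), 15--24 (1969)

\bibitem{shen}
Shen, Y.: A study on the splitting strategy of server resources. arXiv:2010.03346 (2020)

\bibitem{stidham}
Stidham, S.: On the optimality of single-server queuing systems. Operations Research \textbf{18}(4), 708--732 (1970)
\end{thebibliography}
\end{document}
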